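\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.86in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{microtype}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\IG}{\operatorname{InvGamma}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Rcan}{\mathcal{R}_{\mathrm{can}}}
\newcommand{\Rbar}{\overline{\mathcal R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lop}{\mathsf{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{The Attainable Uncertainty Ceiling of the Evidential\\
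Variational Autoencoder Has Square-Root Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an evidential variational autoencoder, minimizing the hierarchical KL
divergence at a fixed latent law determines the epistemic-to-conditional
variance ratio \(1/\nu_{\can}\). Wang showed that, under a
normal--inverse-gamma prior \(\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)\), the
supremum of this ratio over all encoder states is an explicit number \(M_0\),
asymptotic to \(2\alpha_0/\nu_0\) for large \(\alpha_0\). We determine how far
this ceiling can be lowered for states that minimize the variational objective.

Let \(M_\star\) be the supremum of the ratio over finite-variance global
minimizers, allowing every decoder with bounded likelihood and every KL weight.
For every prior, we prove that \(M_\star\) is within an absolute constant
factor of \(\min\{M_0,\sqrt{\alpha_0+1/2}/\nu_0\}\). For fixed \(\nu_0\) and
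\(\alpha_0\to\infty\), it lies between \(1-o(1)\) and \(2.22\) times
\(\sqrt{\alpha_0}/\nu_0\). The upper bound writes a Student--\(t\) state as a
mixture of states with smaller average penalty. An explicit family of Gaussian
decoders with polynomial means gives the asymptotic lower bound.

No such improvement holds for local minimizers. We characterize exactly the
states that are nondegenerate local minimizers for some decoder, and their
ratios fill \((0,M_0)\). For fixed \(\nu_0\) and large \(\alpha_0\), those near
\(M_0\) lose at least a constant multiple of \(\alpha_0\) nats of the evidence
lower bound, whatever the decoder.
\end{abstract}

\section{Introduction}

A variational autoencoder chooses a latent law for each input by balancing
reconstruction against divergence from a prior \citep{kingma2014,rezende2014}.
The evidential version, ELVAE \citep{wang2026elvae}, takes its latent hierarchy
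from deep evidential regression \citep{amini2020}: each coordinate has a random
mean and variance with a normal--inverse-gamma (NIG) law. The inverse evidence
\(1/\nu\) compares the variance of the latent mean with the expected conditional
variance. It was the strongest sensitivity score in the ELVAE experiments.

Which values can this score take at an optimum? The marginal likelihood does not
identify it \citep{meinert2023}. Wang \citep{wang2026theory} showed that the
hierarchical KL term selects a unique value \(1/\nu_{\can}\) for each marginal
latent law, that the resulting reduction from four parameters to three is exact,
and that \(1/\nu_{\can}\) ranges over an explicit interval \((0,M_0)\). That
theory has since been formalized in Lean \citep{manik2026}, and the ceiling
\(M_0\) is used to audit trained encoders \citep{wang2026elvae}. Other later work
determines \(\nu\) from physical measurements \citep{wang2026peel}. We know of no
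earlier improvement of the ceiling.

Over all states, \(M_0\) is sharp. An improvement must therefore use optimality,
and at first sight an unrestricted decoder should be able to make any state
optimal. It cannot. A Student--\(t\) law is an exact mixture of other
Student--\(t\) laws, and every expected reconstruction loss is linear under
mixing. If the components have a smaller average penalty than the original
state, then for each decoder at least one component is a better state.

Our results are the following: (1) at a global minimizer with finite variance,
\(\nu_0/\nu_{\can}\le1+16\sqrt{\alpha_0}\) for every decoder; (2) explicit
decoders show that this bound and \(M_0\) together give the attainable ceiling up
to absolute constants, uniformly over all priors; (3) a larger score certifies a
quadratically growing loss in the objective, and this order is also sharp;
(4) one explicit inequality characterizes the states that can be nondegenerate
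local minimizers; and (5) local minimizers attain the whole interval \((0,M_0)\).

The general principles used here are classical. An action that is strictly
dominated by a randomized action is never optimal \citep{wald1950,pearce1984}.
Splitting a distribution into posteriors to exploit a nonconvex cost is the
method of Bayesian persuasion \citep{kamenica2011}, and the mutual information
that separates a mixture from its components is familiar in variational
inference \citep{jaakkola1998}. Our quartic certificate is modeled on the use of
Hermite polynomials in martingale inequalities \citep{davis1976}. The
Student--\(t\) density is a known Poisson kernel
\citep{caffarelli2007,wittsten2014}. What is new is the quantitative effect of
these facts on the reduced evidential objective, together with the matching
constructions. The appendices contain the proofs.

\section{Mixture Dominance in the Quotient Model}
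\label{sec:model}

We use the notation of \citep{wang2026theory} and begin with one latent
coordinate. The encoder specifies
\[
\sigma^2\sim\IG(\alpha,\beta),\qquad
\mu\mid\sigma^2\sim\Normal(\gamma,\sigma^2/\nu),\qquad
z\mid\mu,\sigma^2\sim\Normal(\mu,\sigma^2).
\]
With \(c=\beta(1+1/\nu)\), the law of \(z\) is determined by the \emph{state}
\(\theta=(\gamma,\alpha,c)\in\mathbb R\times(0,\infty)^2\). It is the mixture of
\(\Normal(\gamma,\omega^2)\) over \(\omega^2\sim\IG(\alpha,c)\), with density
\begin{equation}
t_\theta(z)=\frac{\Gamma(\alpha+\frac12)}{\sqrt{2\pi}\,\Gamma(\alpha)}\,
\frac{c^\alpha}{[c+(z-\gamma)^2/2]^{\alpha+1/2}}.
\label{eq:density}
\end{equation}
The variance of \(z\) is finite when \(\alpha>1\), and then
\(\Var(\mu)/\E[\sigma^2]=1/\nu\).

Fix \(p_0=\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)\), and set
\[
a=\alpha_0+\frac12,\qquad \rho_0=\frac{2\beta_0}{\nu_0},\qquad
w=\frac1T=\frac{\alpha[(\gamma-\gamma_0)^2+\rho_0]}{c}.
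\]
The reduced penalty \(\Rcan(\theta)\) is the minimum of
\(\KL[\NIG(\gamma,\nu,\alpha,\beta)\|p_0]\) over the pairs \((\nu,\beta)\) with the
given \(c\). By \citep[Theorem~1]{wang2026theory}, the minimizer is unique, and
\(r=1/\nu_{\can}\) is the positive solution of
\begin{equation}
\nu_0(1+w)=\frac1r+\frac{2\alpha_0}{1+r}.
\label{eq:stationary}
\end{equation}
As \(w\) runs through \((0,\infty)\), this solution runs through \((0,M_0)\), where
\begin{equation}
M_0=\frac{\sqrt{(2\alpha_0+1-\nu_0)^2+4\nu_0}+2\alpha_0+1-\nu_0}{2\nu_0}
>\frac{2\alpha_0+1}{\nu_0}-1.
\label{eq:M0}
\end{equation}

A \emph{loss} is a measurable function \(\ell:\mathbb R\to(-\infty,\infty]\) that
is bounded below. This includes \(-\log p(\bm y\mid z)\) whenever the likelihood
of the input \(\bm y\) is bounded in \(z\). Conversely, every finite loss has this
form up to a constant: take \(y=0\) and a unit-variance Gaussian decoder with mean
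\(\sqrt{2(\ell(z)-\inf\ell)}\). For \(\lambda>0\), define the objective and the
\emph{excess} of a state by
\[
\J_\ell(\theta)=\int\ell\,t_\theta\,dz+\lambda\Rcan(\theta),\qquad
\Exc_\ell(\theta)=\frac{\J_\ell(\theta)-\inf\J_\ell}{\lambda}.
\]
We speak of minimizers and of excess only at states where \(\J_\ell\) is finite.
For a negative log likelihood and \(\lambda=1\), the excess is the amount of
evidence lower bound (ELBO) lost relative to the best NIG state.

A \emph{splitting} of \(\theta\) is a random state \(\theta'\) such that the mixture
\(\E\,t_{\theta'}\) equals \(t_\theta\). Define the \emph{dominance margin}
\[
d(\theta)=\sup_{\text{splittings }\theta'}
\bigl\{\Rcan(\theta)-\E\,\Rcan(\theta')\bigr\}\ge0.
\]

\begin{proposition}[Dominance and a conjugate splitting]
\label{prop:split}
For every loss and every \(\lambda>0\), \(\Exc_\ell(\theta)\ge d(\theta)\). Moreover,
if \(0\le\tau<1\) and \(Y\) has density proportional to \((1-y^2)^{\alpha-1}\) on
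\((-1,1)\), then
\begin{equation}
\theta'=\left(\gamma+\frac{\sqrt{2\tau c}\;Y}{\sqrt{1-Y^2}},\;
\alpha+\frac12,\;\frac{(1-\tau)c}{1-Y^2}\right)
\label{eq:split}
\end{equation}
is a splitting of \(\theta\).
\end{proposition}

Appendix~\ref{app:split} gives the proof. Equation~\eqref{eq:split} is the
standard conditional law of a bivariate Student--\(t\) vector.

\begin{remark}[Why splitting can reduce the penalty]
The state \(\theta'\) arises by updating the NIG law with one imaginary
observation. The update raises the average KL divergence by the information in
that observation. However, the updated laws are no longer canonical, so each can
lower its divergence by changing \(\nu\) at a fixed marginal law. When
\(1/\nu_{\can}\) is large, the saving exceeds the cost.
\end{remark}

\section{The Attainable Ceiling}
\label{sec:ceiling}

\begin{theorem}[Square-root bound]
\label{thm:upper}
For every prior and every state with \(\alpha\ge1\),
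\begin{equation}
\boxed{\;\frac{\nu_0}{\nu_{\can}}\le1+16\sqrt{\alpha_0\,[1+d(\theta)]}.\;}
\label{eq:upper}
\end{equation}
Hence the same inequality holds with \(\Exc_\ell(\theta)\) in place of
\(d(\theta)\), for every loss and every KL weight.
\end{theorem}

To measure the best possible bound of this kind, define
\[
M_\star=\sup\left\{\frac1{\nu_{\can}(\theta)}:\ \alpha>1,\
\theta\text{ is a global minimizer of }\J_\ell\text{ for some }\ell,\lambda\right\}.
\]
An affine change of the latent variable preserves the divergence and
\(\nu_{\can}\). Thus \(M_\star\) depends only on \((\nu_0,\alpha_0)\).

\begin{theorem}[Order of the attainable ceiling]
\label{thm:order}
For every prior,
\begin{equation}
\boxed{\;\frac1{24}\min\left\{M_0,\frac{\sqrt a}{\nu_0}\right\}
\le M_\star\le
17\min\left\{M_0,\frac{\sqrt a}{\nu_0}\right\}.\;}
\label{eq:order}
\end{equation}
If \(a\ge8\) and \(\nu_0\le a/8\), then \(M_\star\ge\sqrt a/\nu_0\), even when
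\(\lambda=1\) and the decoder is restricted to have the form
\(\Normal(\bm g(z),I_2)\) with \(\bm g\) polynomial. For fixed \(\nu_0\),
\begin{equation}
1\le\liminf_{\alpha_0\to\infty}\frac{\nu_0M_\star}{\sqrt{\alpha_0}}
\le\limsup_{\alpha_0\to\infty}\frac{\nu_0M_\star}{\sqrt{\alpha_0}}<2.22.
\label{eq:asymptotic}
\end{equation}
\end{theorem}

After an affine change of \(z\), the polynomial decoders have the form
\(\bm g(z)=(C_1z^2,C_2z^N)\). The first component places the location and scale of
the minimizer. The second, with \(C_2\) small and \(N\) large, forces nearly
Gaussian tails. The same family shows that \eqref{eq:upper} depends on the excess
in the right way.

\begin{proposition}[Sharp dependence on the excess]
\label{prop:excess}
Suppose that \(a\ge8\), \(\nu_0\le a/8\), and \(\sqrt a\le X\le3a/8\). There are a
decoder of the preceding polynomial form and a state with \(\alpha>1\) such that,
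for \(\lambda=1\),
\[
\frac{\nu_0}{\nu_{\can}}=X,\qquad \Exc_\ell(\theta)\le\frac{3X^2}{a}.
\]
\end{proposition}

The upper bounds are proved in Appendix~\ref{app:upper}, and the constructions
are given in Appendix~\ref{app:lower}.

\section{Structural Consequences}
\label{sec:consequences}

\subsection{A certificate that uses only the encoder}

The bound extends to any number of latent coordinates, and the contributions of
the coordinates add.

\begin{corollary}[Lower bound on the amortization gap]
\label{cor:many}
Let the encoder be a product of states \(\theta_1,\ldots,\theta_K\), each with
\(\alpha_j\ge1\). Use the penalty \(\lambda\sum_j\Rcan(\theta_j)\) and any measurable
loss on \(\mathbb R^K\) that is bounded below. The excess over the best product
state is at least
\[
\sum_{j=1}^K\left[\frac{(\nu_0/\nu_{\can}(\theta_j)-1)_+^2}{256\,\alpha_0}-1\right]_+.
\]
\end{corollary}

The decoder may couple the coordinates arbitrarily. Averaging over inputs bounds
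the amortization gap from below without evaluating the decoder.

\subsection{The range of the ordinal score}

With \(X=\nu_0/\nu_{\can}\), equation~\eqref{eq:stationary} reads
\(1+1/T=1/X+2\alpha_0/(\nu_0+X)\). Over all states, the score \(T\) is unbounded.
By \eqref{eq:asymptotic}, for fixed \(\nu_0\) and large \(\alpha_0\), its supremum
\(T_\star\) over finite-variance global minimizers satisfies
\[
\frac{1/2-o(1)}{\sqrt{\alpha_0}}\le T_\star\le\frac{1.11}{\sqrt{\alpha_0}}.
\]

\begin{remark}[Role of the hierarchical penalty]
This restriction disappears if \(\Rcan\) is replaced by \(\KL(t_\theta\|t_0)\), where
\(t_0\) is the prior marginal. For any \(\theta_*\) with \(\alpha_*\ge\alpha_0\), the
loss \(\lambda\log(t_0/t_{\theta_*})\) is bounded below and turns that objective
into \(\lambda\KL(t_\theta\|t_{\theta_*})\). Every value of \(T\) then occurs at a
unique global minimizer.
\end{remark}

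\subsection{Local minimizers}

For a state \(\theta\), put \(\nu=\nu_{\can}\) and \(r=1/\nu\), and define
\begin{equation}
\D(\theta)=\frac{\alpha(1+\nu)}2+\frac{\nu_0(1+r)w}2
-\frac{\nu_0^2\,[\,w^2+2\alpha^2(\gamma-\gamma_0)^2/c\,]}
{2\,[\,\nu^2+2\alpha_0/(1+r)^2\,]}.
\label{eq:D}
\end{equation}
A local minimizer is \emph{nondegenerate} if the objective is twice continuously
differentiable near it and its Hessian is positive definite.

\begin{theorem}[Locally attainable states]
\label{thm:local}
Fix \(\lambda>0\). A state \(\theta\) is a nondegenerate local minimizer of
\(\J_\ell\) for some loss if and only if \(\D(\theta)>0\). In that case the loss can be
chosen smooth and bounded. If \(\D(\theta)<0\), then \(\theta\) is not a local
minimizer for any loss.
\end{theorem}

For example, take the prior \(\NIG(0,1,3,1)\) used in \citep{wang2026elvae}. The
states \((\gamma,3,2\gamma^2+4)\) all have \(1/\nu_{\can}=2\), well below
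\(M_0=3+\sqrt{10}\). Substitution gives
\[
\D=\frac{18(4-\gamma^2)}{11(\gamma^2+2)}.
\]
Those with \(|\gamma|<2\) are local minimizers for suitable decoders. Those with
\(|\gamma|>2\) are local minimizers for none.

\begin{corollary}[Separation of local and global ceilings]
\label{cor:local}
Every state with \(\gamma=\gamma_0\) has \(\D>0\). Hence, for each \(\alpha>1\), every
ratio in \((0,M_0)\) occurs at a nondegenerate local minimizer for some decoder.
For fixed \(\nu_0\) and \(\epsilon\in(0,1)\), every state with \(\alpha\ge1\) and
\(1/\nu_{\can}\ge\epsilon M_0\) has excess at least
\((\epsilon^2/64-o(1))\alpha_0\) as \(\alpha_0\to\infty\), uniformly over losses.
\end{corollary}

Corollary~\ref{cor:many} is proved in Appendix~\ref{app:upper}.
Theorem~\ref{thm:local} and Corollary~\ref{cor:local} are proved in
Appendix~\ref{app:local}.

\section{Discussion and Conclusion}

The reduction in \citep{wang2026theory} discards an NIG law when another one has
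the same marginal and a smaller penalty. Allowing the competitor to be random
discards more states, still without reference to the decoder and without changing
the optimum. The randomization is only a device of the proof: for each decoder,
the better state is an ordinary NIG law. For fixed \(\nu_0\), this lowers the
ceiling from order \(\alpha_0\) to order \(\sqrt{\alpha_0}\), and
Theorem~\ref{thm:order} shows that no decoder-independent argument can lower the
order again.

The results have several limits. First, the constant in \eqref{eq:asymptotic} is
not determined, and we have not proved that the limit exists. Second, the constant
\(16\) is not optimized. For \(\nu_0=1\), the bound at global minimizers improves on
\(M_0\) once \(\alpha_0\ge65\); for the experimental prior with \(\alpha_0=3\), our
restrictions come from Theorem~\ref{thm:local}. Third, Theorem~\ref{thm:upper}
assumes \(\alpha\ge1\), which covers every state whose variance ratio is defined.
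Fourth, the lower bounds concern the optimal state for a given decoder and input.
We do not claim that joint training produces those decoders, although the upper
bounds apply to whichever decoder it does produce. Fifth, all bounds concern the
canonical allocation, from which a four-output network may deviate.

Within this scope, \(M_0\) is the exact ceiling for local optimization, while
\(\min\{M_0,\sqrt a/\nu_0\}\) is, up to constants, the ceiling for global
optimization. A canonical score far above the latter proves that the encoder is
suboptimal at that input.

\paragraph{Preparation.}
This paper was written by an AI system, Claude. The proofs have not been
machine-checked.

\clearpage
\appendix

\section{The Divergence and the Conjugate Splitting}
\label{app:split}

Throughout the appendices, translate \(z\) so that \(\gamma_0=0\). Let \(\psi\) be
the digamma function and put \(H(\alpha)=\log\Gamma(\alpha)-\alpha\psi(\alpha)+\alpha\).
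Substituting \(\nu=1/r\) and \(\beta=c/(1+r)\) in the closed form of the NIG
divergence \citep[Appendix~B]{wang2026theory} gives
\begin{equation}
\begin{split}
\mathcal K(\theta,r)={}&C_0-H(\alpha)+\alpha_0[\log c-\psi(\alpha)]\\
&-\tfrac12\log r-\alpha_0\log(1+r)+\tfrac{\nu_0}2(1+r)(1+w),
\end{split}
\label{eq:K}
\end{equation}
where \(C_0\) depends only on the prior. Thus
\(\Rcan(\theta)=\min_{r>0}\mathcal K(\theta,r)\), and the stationarity condition is
\eqref{eq:stationary}. We use the standard bounds
\begin{equation}
\frac1s+\frac1{2s^2}<\psi'(s)<\frac1s+\frac1{s^2},\qquad s>0.
\label{eq:trigamma}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:split}}

Since \(\ell\) is bounded below, Tonelli's theorem gives
\(\E\int\ell\,t_{\theta'}=\int\ell\,t_\theta\) for every splitting. Therefore
\[
\inf\J_\ell\le\E\,\J_\ell(\theta')
=\J_\ell(\theta)-\lambda\{\Rcan(\theta)-\E\,\Rcan(\theta')\},
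\]
which proves the first assertion.

Let \(\omega^2\sim\IG(\alpha,c)\) and let \(\xi_1,\xi_2\) be standard normal, all
independent. Then
\[
z=\gamma+\sqrt\tau\,W+\sqrt{1-\tau}\,\omega\xi_2,\qquad W=\omega\xi_1,
\]
has density \(t_\theta\). The density of \(W\) is proportional to
\((c+W^2/2)^{-\alpha-1/2}\), and \(\omega^2\mid W\sim\IG(\alpha+\frac12,c+W^2/2)\).
Hence the conditional state of \(z\) given \(W\) is
\[
\bigl(\gamma+\sqrt\tau\,W,\ \alpha+\tfrac12,\ (1-\tau)(c+W^2/2)\bigr).
\]
The substitution \(W=\sqrt{2c}\,Y/\sqrt{1-Y^2}\) has Jacobian proportional to
\((1-Y^2)^{-3/2}\) and gives \(c+W^2/2=c/(1-Y^2)\). This yields both
\eqref{eq:split} and the stated density of \(Y\). \qed

\subsection{The penalty after splitting}

Fix a state, let \(r=1/\nu_{\can}\), and choose \(0\le\eta<1\). Define
\begin{gather*}
X=\nu_0r,\qquad P=\frac r{1+r},\qquad Z=\frac{\nu_0(1+r)w}{2\alpha},\\
\tau=\eta P,\qquad r'=(1-\eta)r,\qquad p=\frac{r'}{1+r'}.
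\end{gather*}
Then \(1+r'=(1-\tau)(1+r)\) and \(p\ge(1-\eta)P\). Because
\(Y^2\sim\operatorname{Beta}(\frac12,\alpha)\), the variable
\(\chi=(2\alpha+1)Y^2-1\) satisfies
\[
\E\chi=0,\qquad \E\chi^2=\frac{4\alpha}{2\alpha+3}<2,\qquad
\E\log(1-Y^2)=\psi(\alpha)-\psi(\alpha+\tfrac12).
\]
Put
\[
I_\alpha=H(\alpha)-H(\alpha+\tfrac12),\qquad
L_\eta=d(\theta)+I_\alpha+\tfrac12\log\frac1{1-\eta}.
\]
Since \(-H'(s)=s\psi'(s)-1\), equation~\eqref{eq:trigamma} gives
\begin{equation}
0<I_\alpha\le\log\left(1+\frac1{2\alpha}\right).
\label{eq:I}
\end{equation}

\begin{lemma}
\label{lem:master}
If \(h\) is an even measurable function of \(Y\) with \(\E h=0\) and \(\sup|h|<1\), then
\begin{equation}
-\frac p2(\eta X-Z)\,\E[h\chi]
\le L_\eta-\tfrac12\E\log(1+h)-\alpha_0\E\log(1+ph).
\label{eq:master}
\end{equation}
\end{lemma}

\begin{proof}
Use the splitting \eqref{eq:split}, and mark its coordinates by primes. Expanding
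\(w'=\alpha'(\gamma'^2+\rho_0)/c'\) gives
\[
(1-\tau)w'=(2\alpha+1)\left[\frac{w}{2\alpha}(1-Y^2)+\tau Y^2\right]+\mathrm{odd},
\]
where ``odd'' denotes a bounded odd function of \(Y\). Since
\((2\alpha+1)(1-Y^2)=2\alpha-\chi\), it follows that
\begin{equation}
\tfrac{\nu_0}2(1+r')(1+w')
=\tfrac{\nu_0}2(1+r)(1+w)+\tfrac12(\eta X-Z)\chi+\mathrm{odd}.
\label{eq:wprime}
\end{equation}
Also,
\[
\E[\log c'-\psi(\alpha')]-\log(1+r')=\log c-\psi(\alpha)-\log(1+r).
\]
Evaluate \eqref{eq:K} at \(\theta'\) and \(r''=r'(1+h)\), for which
\(1+r''=(1+r')(1+ph)\). The odd term has mean zero even after multiplication by
\(1+ph\). Therefore
\begin{align*}
\E\,\mathcal K(\theta',r'')-\Rcan(\theta)
={}&I_\alpha+\tfrac12\log\frac1{1-\eta}+\frac p2(\eta X-Z)\E[h\chi]\\
&-\tfrac12\E\log(1+h)-\alpha_0\E\log(1+ph).
\end{align*}
The left side is at least \(\E\,\Rcan(\theta')-\Rcan(\theta)\ge-d(\theta)\).
\end{proof}

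\section{Proofs of the Upper Bounds}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

For \(\alpha\ge1\), the density of \(|Y|\) is nonincreasing. Its quantile function
\(Q\) is therefore convex with \(Q(0)=0\). Thus \(Q(s/2)\le Q(s)/2\), and
\(\int_0^{1/2}Q^2\le\frac18\int_0^1Q^2\). The centered sign
\(\varsigma=\operatorname{sign}(|Y|-Q(\frac12))\) consequently satisfies
\[
\E[\varsigma\chi]=(2\alpha+1)\left(\int_0^1Q^2-2\int_0^{1/2}Q^2\right)\ge\frac34.
\]
Apply Lemma~\ref{lem:master} with \(h=\pm t\varsigma\), where \(0<t<1\). For the
appropriate sign,
\[
\tfrac38\,pt\,|\eta X-Z|
\le L_\eta-\tfrac14\log(1-t^2)-\tfrac{\alpha_0}2\log(1-p^2t^2)
\le L_\eta+\frac{(1+2\alpha_0p^2)t^2}{4(1-t)}.
\]
Divide by \(t\) and minimize over \(t/(1-t)\in(0,\infty)\). This gives
\begin{equation}
\tfrac38\,p\,|\eta X-Z|\le L_\eta+\sqrt{(1+2\alpha_0p^2)L_\eta}.
\label{eq:twopoint}
\end{equation}

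We use two values of \(\eta\) to eliminate \(Z\). Let \(L=1+d(\theta)\). By
\eqref{eq:I} and \(\log\frac32+\frac12\log3<1\), we have \(L_\eta\le L\) for
\(\eta\in\{0,\frac23\}\). For both values,
\[
|\eta X-Z|\le\frac83\left(\sqrt{2\alpha_0L}+\frac{2L}{p}\right).
\]
Here \(p=P\) for \(\eta=0\) and \(p\ge P/3\) for \(\eta=\frac23\). Adding the two
inequalities yields
\[
X\le8\sqrt{2\alpha_0L}+\frac{32L}{P}.
\]
Equation~\eqref{eq:stationary} says \(X(1+w)=1+2\alpha_0P\), so \(X-1<2\alpha_0P\).
If \(X>1\), then \(y=(X-1)/\sqrt{\alpha_0L}\) satisfies \(y\le8\sqrt2+64/y\), and
hence \(y<16\). The case \(X\le1\) is immediate. \qed

At a global minimizer, \(d(\theta)=0\). Since
\(1+16\sqrt{\alpha_0}\le\sqrt{258\,a}<17\sqrt a\) and \(M_\star\le M_0\), the upper
bound in \eqref{eq:order} follows.

\subsection{The asymptotic upper constant}

Fix \(\nu_0\). Consider a sequence of priors with \(\alpha_0\to\infty\) and global
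minimizers with \(\alpha>1\) and \(X/\sqrt{\alpha_0}\to\kappa>0\). By
Theorem~\ref{thm:upper}, \(\kappa\) is finite. Since \(r\to\infty\), we have \(p\to1\)
for every fixed \(\eta\). Equation~\eqref{eq:stationary} gives
\[
Z=\frac{2\alpha_0+1+1/r-\nu_0-X}{2\alpha}\sim\frac{\alpha_0}{\alpha}.
\]
On the other hand, \eqref{eq:twopoint} with \(\eta=0\) and
\(L_0=I_\alpha\le1/(2\alpha)\) gives \(Z=O(\sqrt{\alpha_0/\alpha})\). Thus
\(Z=O(1)\) and \(\alpha\to\infty\).

It follows that \(\chi\) converges in law to \(\chi_\infty=\xi^2-1\), with \(\xi\)
standard normal. The variables \(\chi\ge-1\) are uniformly integrable because
\(\E\chi^2<2\). For fixed \(M,t>0\), insert
\[
h=-\frac{t}{\sqrt{\alpha_0}}\bigl(\chi\wedge M-\E[\chi\wedge M]\bigr)
\]
in \eqref{eq:master}. Since \(\E h=0\) and \(\sup|h|=O(\alpha_0^{-1/2})\), Taylor
expansion gives in the limit
\[
\frac{\eta\kappa t}2\operatorname{Cov}(\chi_\infty,\chi_\infty\wedge M)
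\le\frac12\log\frac1{1-\eta}+\frac{t^2}2\Var(\chi_\infty\wedge M).
\]
Let \(M\to\infty\), use \(\Var(\chi_\infty)=2\), and take \(t=\eta\kappa/2\). Then
\(\eta^2\kappa^2\le2\log(1/(1-\eta))\). The choice \(\eta=0.7\) gives
\(\kappa<2.217\), which proves the upper bound in \eqref{eq:asymptotic}.

\subsection{Proof of Corollary~\ref{cor:many}}

Split the coordinates independently. The mixture of the resulting product laws is
the original product law, so the argument of Proposition~\ref{prop:split} bounds
the excess below by \(\sum_jd(\theta_j)\). Apply \eqref{eq:upper} and \(d\ge0\) to
each term. \qed

\section{Construction of the Decoders}
\label{app:lower}

Take \(\lambda=1\), and write \(V=c/\alpha\), \(x=\gamma^2\), and \(S=V/(1+r)\).
Equation~\eqref{eq:K} separates as
\begin{equation}
\Rcan=C_0+k(\alpha)+\Rbar(\gamma,V),\qquad \Rbar(\gamma,V)=\min_{0<S<V}f(x,V,S),
\label{eq:separate}
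\end{equation}
where \(k(\alpha)=-H(\alpha)+\alpha_0[\log\alpha-\psi(\alpha)]\) and
\begin{align}
f&=a\log S-\tfrac12\log(V-S)+\frac{\nu_0(V+x+\rho_0)}{2S}\label{eq:f}\\
&=\left[\alpha_0\log S+\frac{\nu_0(x+\rho_0)}{2S}\right]
+\left[\frac{\nu_0(1+r)}2-\tfrac12\log r\right].\nonumber
\end{align}
The second form shows that \(\Rbar\) has compact sublevel sets in
\(\mathbb R\times(0,\infty)\) and a unique minimizer, at which \(r=1/\nu_0\). Also,
\(k'(\alpha)=(\alpha-\alpha_0)(\psi'(\alpha)-1/\alpha)\), so by \eqref{eq:trigamma}
the function \(k\) increases to infinity on \([\alpha_0,\infty)\). The ratio
\(1/\nu_{\can}\) is a continuous function of \((\gamma,V)\) alone.

\subsection{Reduction to Gaussian states}

\begin{lemma}
\label{lem:lift}
Let \(\ell_0\) be a loss with \(\int|\ell_0(z)|(1+z^2)^{-3}dz<\infty\), and put
\[
\Phi(\gamma,V)=\Rbar(\gamma,V)+\E_{\Normal(\gamma,V)}\ell_0.
\]
Fix \(v_*=(\gamma_*,V_*)\), and consider losses \(\ell=\ell_0+\zeta z^{2N}\) with
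\(\zeta>0\) and \(N\) a positive integer.
\begin{enumerate}
\item[(i)] Suppose that \(v_*\) is the unique minimizer of \(\Phi\). For each bounded
open neighborhood \(O\) of \(v_*\), there are \(N,\zeta\) such that \(\J_\ell\) has a
global minimizer, and every global minimizer has \(\alpha>1\) and \((\gamma,V)\in O\).
In particular, \(M_\star\ge1/\nu_{\can}(v_*)\).
\item[(ii)] If \(\Phi(v_*)-\inf\Phi<E_0\), there are \(N,\zeta\) and \(\alpha>1\) such
that \(\Exc_\ell(\gamma_*,\alpha,\alpha V_*)<E_0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\Phi_\alpha=\Rbar+\int\ell_0\,t_{(\gamma,\alpha,\alpha V)}\). For \(\alpha\ge3\)
and \(y\ge0\), we have \((1+y/\alpha)^\alpha\ge(1+y/3)^3\). Hence these densities are
bounded by a constant times \((1+z^2)^{-3}\), uniformly for \((\gamma,V)\) in a compact
set. They converge to the Gaussian density as \(\alpha\to\infty\), so dominated
convergence shows that \(\Phi\) is continuous and that \(\Phi_\alpha\to\Phi\) locally
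uniformly. All these functions are at least \(\Rbar+\inf\ell_0\). Their infima over
any fixed nonempty closed set therefore converge as well.

Given \(\epsilon>0\), choose \(N\ge\max\{3,\alpha_0\}\) so large that, for all
\(\alpha\ge N\), the numbers \(\Phi_\alpha(v_*)\), \(\inf\Phi_\alpha\), and, in case (i),
\(\inf_{O^c}\Phi_\alpha\) are within \(\epsilon\) of their limits. The moment
\(\int z^{2N}t_\theta\) is finite exactly when \(\alpha>N\). Choose \(\alpha_1>N\) with
\(k(\alpha_1)<k(N)+\epsilon\), put \(\theta_1=(\gamma_*,\alpha_1,\alpha_1V_*)\), and
choose \(\zeta\) with \(\zeta\int z^{2N}t_{\theta_1}<\epsilon\). With \(C=C_0+k(N)\),
\[
\J_\ell(\theta_1)\le C+\Phi(v_*)+3\epsilon,\qquad
\inf\J_\ell\ge C+\inf\Phi-\epsilon.
\]
For small \(\epsilon\), this proves (ii).

In case (i), every state with \((\gamma,V)\notin O\) has
\(\J_\ell\ge C+\inf_{O^c}\Phi-\epsilon\). Since \(\inf_{O^c}\Phi>\Phi(v_*)\), such states
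are worse than \(\theta_1\) for small \(\epsilon\). Finally, \(\J_\ell\) is lower
semicontinuous by Fatou's lemma. Its sublevel sets lie in \(\{\alpha\ge N\}\) and are
compact by \eqref{eq:separate}, so a global minimizer exists.
\end{proof}

Taking \(\ell_0=0\) gives, for every prior,
\begin{equation}
M_\star\ge1/\nu_0.
\label{eq:baseline}
\end{equation}

\subsection{An exact expansion about the target}

From now on, \(r\in(0,M_0)\) denotes a fixed target ratio, while \(S\) remains a free
variable. Put
\[
\nu=\frac1r,\qquad X=\nu_0r,\qquad P=\frac1{1+\nu},\qquad
A=a+\frac\nu2,\qquad b=\frac{\nu_0+X}2=\frac X{2P}.
\]
Equation~\eqref{eq:stationary} reads \(b(1+w)=A\). In particular, \(r<M_0\) is
equivalent to \(b<A\). Rescale \(z\) so that \(\rho_0=A/b-1\). The point
\((\gamma,V)=(0,1)\) then has canonical ratio \(r\), and its minimizing value of \(S\)
is \(1-P\). Let \(f_*=f(0,1,1-P)\), and define
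\[
u=\frac{1-P}{S},\qquad v=\frac{V-S}{P},\qquad n=V+x,\qquad
\varphi(y)=y-1-\log y\ge0.
\]
From \eqref{eq:f},
\[
f-f_*=-a\log u-\tfrac12\log v+A(u-1)+bu(n-1).
\]
Using \(V-1=P[\nu(1/u-1)+v-1]\), we obtain the identity
\begin{equation}
f-f_*=A\varphi(u)+\frac\nu2\varphi(1/u)+\frac12\varphi(v)+\frac{1-V}{2P}+bu(n-1).
\label{eq:expansion}
\end{equation}
For each of the two losses below, let
\(\Psi=f-f_*+\E_{\Normal(\gamma,V)}\ell_0\). Both losses have mean zero under
\(\Normal(0,1)\), so \(\Phi(\gamma,V)-\Phi(0,1)=\min_S\Psi\). Both are bounded below
and satisfy the integrability condition of Lemma~\ref{lem:lift}.

\subsection{The quartic loss}

\begin{lemma}
\label{lem:quartic}
Let \(\kappa\ge1\), and suppose that \(X\le\min\{\kappa\sqrt a,3a/8\}\) and
\(\nu\le\sqrt a/(8\kappa)\). Then \(r<M_0\) holds automatically. For
\[
\ell_0(z)=\left(\frac1{2P}-b\right)(z^2-1)+\frac{\kappa^2}{4P^2}(z^4-6z^2+3),
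\]
we have \(\Phi(0,1)-\inf\Phi<3\kappa^2\). If \(\kappa=1\), then \((0,1)\) is the unique
minimizer of \(\Phi\).
\end{lemma}

\begin{proof}
The hypotheses give \(\nu_0=X\nu\le a/8\), so \(b\le a/4\le A/4\) and \(r<M_0\). Set
\[
\tilde x=\frac xP,\qquad s=\nu\left(1-\frac1u\right),\qquad
\delta=\frac{1-V}P=1-v+s,\qquad \Delta=\frac{n-1}P=\tilde x-\delta.
\]
The Gaussian mean of \(z^4-6z^2+3\) is \(3(n-1)^2-2x^2\). Dropping the term
\(\frac\nu2\varphi(1/u)\) in \eqref{eq:expansion} gives
\[
\Psi\ge A\varphi(u)+\frac X2(u-1)\Delta+\frac{\varphi(v)+\tilde x}2
+\frac{\kappa^2}4(3\Delta^2-2\tilde x^2).
\]

\emph{Step 1: the cross term.} With subscripts \(\pm\) denoting positive and
negative parts, we claim that
\begin{equation}
A\varphi(u)+\frac X2(u-1)\Delta
\ge\kappa^2\left[16s_+^2-\tfrac18\Delta_+^2-\tfrac12\Delta_-^2\right].
\label{eq:cross}
\end{equation}
If \(u\le1\), then \(s_+=0\) and \(\varphi(u)\ge(u-1)^2/2\). The left side is at least
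\(-X^2\Delta_+^2/(8A)\), which suffices. If \(u>1\), then
\(\varphi(u)\ge(1-1/u)^2/2\), so
\[
\frac A2\varphi(u)\ge\frac{As^2}{4\nu^2}\ge16\kappa^2s^2.
\]
This settles the case \(\Delta\ge0\). For \(\Delta<0\), let
\(y=X|\Delta|/A=2b(1-n)/A\in(0,\frac12)\). The remaining terms satisfy
\[
\frac A2[\varphi(u)-y(u-1)]\ge-\frac A2\varphi(1-y)\ge-\frac A2y^2
\ge-\frac{\kappa^2\Delta^2}2.
\]
This proves \eqref{eq:cross}. Consequently,
\begin{equation}
\Psi\ge\frac{\varphi(v)+\tilde x}2+\kappa^2[16s_+^2+q],\qquad
q=\tfrac58\Delta_+^2+\tfrac14\Delta_-^2-\tfrac12\tilde x^2.
\label{eq:Psi}
\end{equation}

\emph{Step 2: general \(\kappa\).} If \(\tilde x\ge\delta\), then
\(q=\frac18\tilde x^2-\frac54\tilde x\delta+\frac58\delta^2\ge-\frac52\delta_+^2\).
If \(0\le\tilde x<\delta\), then \(q\ge-\frac12\delta^2\). Since \(\delta_+\le1+s_+\),
\[
\Psi\ge\kappa^2\left[16s_+^2-\tfrac52(1+s_+)^2\right]\ge-\tfrac{80}{27}\kappa^2,
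\]
which proves the first bound.

\emph{Step 3: \(\kappa=1\) and \(\delta\le0.7\).} Let \(g=\tilde x/2+q\) and
\(g_0(\delta)=\frac52\delta(1-\delta)-\frac12\). For \(\tilde x\ge\delta\),
\[
g=\tfrac18\tilde x^2+\left(\tfrac12-\tfrac54\delta\right)\tilde x+\tfrac58\delta^2
\ge g_0(\delta).
\]
When \(\delta\le0.4\), the three terms are nonnegative and vanish together only at
\(\tilde x=\delta=0\). When \(0.4\le\delta\le0.7\), we have \(g_0(\delta)>0\). For
\(0\le\tilde x<\delta\le0.7\),
\[
g=\tfrac12\tilde x(1-\tilde x)+\tfrac14(\delta-\tilde x)^2>0.
\]
Thus \(\Psi>0\) in this range unless \((\gamma,V)=(0,1)\).

\emph{Step 4: \(\kappa=1\) and \(\delta>0.7\).} The bound \(g\ge g_0(\delta)\) now holds
for all \(\tilde x\ge0\). Indeed, it holds for \(\tilde x\ge\delta\) as above, \(g\) is
concave in \(\tilde x\) on \([0,\delta]\), and its value at zero is
\(\delta^2/4>0.025\ge g_0(\delta)\). Put \(y=\delta-1=s-v\). Then \(-0.3<y<s_+\), so
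\(y^2\le0.09+s_+^2\). From \(\varphi(6v)\ge0\),
\[
\tfrac12\varphi(v)\ge\tfrac12\log6-\tfrac52v\ge\tfrac12\log6+\tfrac52y-\tfrac52s_+.
\]
Since \(g_0(\delta)=-\frac52y(1+y)-\frac12\), equation~\eqref{eq:Psi} gives
\[
\Psi\ge\tfrac12\log6-\tfrac12-\tfrac9{40}+\tfrac{27}2s_+^2-\tfrac52s_+
\ge\tfrac12\log6-\tfrac{29}{40}-\tfrac{25}{216}>0.05.\qedhere
\]
\end{proof}

\subsection{The logarithmic loss}

A second loss covers small target ratios. It is needed for uniformity in \(\nu_0\).

\begin{lemma}
\label{lem:log}
Suppose that \(r<M_0\), \(P\le1/3\), and \(XP\le1\). With \(\xi\) standard normal, let
\[
\ell_0(z)=\frac{z^2-1}{2P}-b\,(\log z^2-\E\log\xi^2).
\]
Then \((0,1)\) is the unique minimizer of \(\Phi\).
\end{lemma}

\begin{proof}
Put \(t=x/V\) and \(\Lambda(t)=\E\log(\sqrt t+\xi)^2-\E\log\xi^2\). By
\eqref{eq:expansion},
\[
\Psi=\bigl[A\varphi(u)+bu(n-1)-b\log V\bigr]
+\left[\frac\nu2\varphi(1/u)+\frac12\varphi(v)+\frac x{2P}\right]-b\Lambda(t).
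\]
Since \(A>b\) and \(uV>1-P\), the first bracket is at least
\(b[\varphi(uV)+ux]\ge b(1-P)t\). Since \(V=(1-P)/u+Pv\) and \(\varphi\) is convex, the
second is at least
\[
\frac{\varphi(V)+x}{2P}=\frac{\varphi(n)+\log(1+t)}{2P}.
\]
Hence
\[
2P\Psi\ge\varphi(n)+F(t),\qquad F(t)=\log(1+t)-X[\Lambda(t)-(1-P)t].
\]

The noncentral variable \((\sqrt t+\xi)^2\) is a mixture of central chi-square
variables with \(1+2J\) degrees of freedom, where \(J\) is Poisson with mean \(t/2\).
Thus \(\Lambda(t)=\E\,\psi(J+\frac12)-\psi(\frac12)\) and
\(\Lambda'(t)=\E[1/(1+2J)]\). For \(t>0\),
\[
1-\Lambda'(t)\ge\tfrac23(1-e^{-t/2})\ge\frac{2t}{3(2+t)}>\frac t{3(1+t)}.
\]
It follows that
\[
(1+t)F'(t)>1-XP+Xt\left(\tfrac13-P\right)\ge0.
\]
As \(F(0)=0\), we conclude that \(\Psi>0\) unless \(t=0\) and \(n=1\).
\end{proof}

\subsection{Proofs of the lower bounds}

\emph{The uniform bound in Theorem~\ref{thm:order}.} Let
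\(m=\min\{\nu_0M_0,\sqrt a/8\}\). If \(m\le3\), then \(\nu_0M_\star\ge m/3\) by
\eqref{eq:baseline}. Otherwise, take any target with \(3\le X<m\). If \(XP\le1\), then
\(P\le1/3\) and Lemma~\ref{lem:log} applies. If \(XP>1\), then
\(\nu<1/P<X<\sqrt a/8\), and Lemma~\ref{lem:quartic} applies with \(\kappa=1\). In
either case, Lemma~\ref{lem:lift}(i) gives \(\nu_0M_\star\ge X\). Thus
\[
\nu_0M_\star\ge\frac m3\ge\frac1{24}\min\{\nu_0M_0,\sqrt a\}
\]
for every prior.

\emph{Polynomial decoders.} If \(a\ge8\) and \(\nu_0\le a/8\), the target
\(X=\sqrt a\) satisfies the hypotheses of Lemma~\ref{lem:quartic} with \(\kappa=1\).
Lemma~\ref{lem:lift}(i) gives \(M_\star\ge\sqrt a/\nu_0\), and hence the lower bound
in \eqref{eq:asymptotic}. Up to a constant, the loss used is
\[
\tfrac12(C_1z^2-y_1)^2+\tfrac12(C_2z^N)^2
\]
for suitable \(C_1,C_2>0\) and \(y_1\in\mathbb R\). This is the negative log
likelihood of \(\bm y=(y_1,0)\) under \(\Normal((C_1z^2,C_2z^N),I_2)\). Undoing the
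affine change of \(z\) leaves the mean polynomial. The proof of
Theorem~\ref{thm:order} is complete.

\emph{Proposition~\ref{prop:excess}.} Take \(\kappa=X/\sqrt a\). Then
\(\nu=\nu_0/X\le\sqrt a/(8\kappa)\), so Lemma~\ref{lem:quartic} applies. Use
Lemma~\ref{lem:lift}(ii) with \(E_0=3\kappa^2\). \qed

\section{Proofs for Local Minimizers}
\label{app:local}

\subsection{A differential identity}

At fixed \(\alpha\), consider the elliptic operator
\[
\Lop=\tfrac12\partial_\gamma^2+c\,\partial_c^2+(1-\alpha)\partial_c.
\]
In the coordinates \((\gamma,\sqrt{2c})\), it is a multiple of the weighted Laplacian
of \citep{caffarelli2007,wittsten2014}. With \(s=\alpha+\frac12\) and
\(Q=c+(z-\gamma)^2/2\), differentiation gives
\[
\tfrac12\partial_\gamma^2(c^\alpha Q^{-s})
=sc^\alpha\bigl[(\alpha+1)Q^{-s-1}-(s+1)cQ^{-s-2}\bigr]
=-\bigl[c\,\partial_c^2+(1-\alpha)\partial_c\bigr](c^\alpha Q^{-s}).
\]
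Thus \(\Lop t_\theta=0\). Locally in \((\gamma,c)\), the densities and their
derivatives of each order are bounded by constant multiples of one fixed density
with the same \(\alpha\). If \(\J_\ell(\theta)\) is finite, we may therefore
differentiate under the integral and obtain \(\Lop\J_\ell=\lambda\Lop\Rcan\).

By \eqref{eq:K}, \(\Rcan\) is the sum of a function of \(\alpha\), the term
\(\alpha_0\log c\), and a function \(G(w)\). The envelope identity and
\eqref{eq:stationary} give
\begin{equation}
G'=\frac{\nu_0(1+r)}2,\qquad (1+w)G'=\alpha_0+\frac{1+\nu}2,\qquad
G''=-\frac{\nu_0^2}{2[\nu^2+2\alpha_0/(1+r)^2]},
\label{eq:G}
\end{equation}
where \(r=1/\nu\) is again the canonical ratio. Moreover,
\[
c\,\Lop\log c=-\alpha,\qquad c\,\Lop w=\alpha(1+w)+w,\qquad
c\left(\tfrac12w_\gamma^2+cw_c^2\right)=w^2+\frac{2\alpha^2\gamma^2}c.
\]
The chain rule now shows that, for every loss,
\begin{equation}
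c\,\Lop\J_\ell(\theta)=\lambda\D(\theta).
\label{eq:LJ}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}

At a local minimizer, \(\partial_c\J_\ell=0\), and both \(\partial_\gamma^2\J_\ell\) and
\(\partial_c^2\J_\ell\) are nonnegative. By \eqref{eq:LJ}, \(\D\ge0\), with strict
inequality if the minimizer is nondegenerate.

For the converse, we show that \eqref{eq:LJ} is the only constraint on the
gradient and Hessian. Let \(U=c/Q\) and \(y=z-\gamma\), and abbreviate \(t=t_\theta\).
Then
\begin{gather*}
\partial_\gamma\log t=\frac{syU}c,\qquad
\partial_c\log t=\frac{\alpha-sU}c,\qquad
\partial_\alpha\log t=\log U+\psi(s)-\psi(\alpha),\\
\partial_\gamma U=\frac{yU^2}c,\qquad \partial_cU=\frac{U(1-U)}c.
\end{gather*}
Divide the eight derivatives
\[
t_c,\quad t_{cc},\quad t_\alpha,\quad t_{c\alpha},\quad t_{\alpha\alpha},\quad
t_\gamma,\quad t_{\gamma c},\quad t_{\gamma\alpha}
\]
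by \(t\). Each quotient is a nonzero multiple of the corresponding function in the list
\[
U,\quad U^2,\quad\log U,\quad U\log U,\quad(\log U)^2,\quad
yU,\quad yU^2,\quad yU\log U,
\]
plus a linear combination of \(1\) and earlier functions in the list. These
functions and \(1\) are linearly independent: separate even and odd functions of
\(y\), and compare their orders as \(U\downarrow0\). The eight derivatives are
therefore linearly independent. Consequently, their integrals against a function
\(\ell\in C_c^\infty(\mathbb R)\) can be prescribed arbitrarily.

Suppose that \(\D(\theta)>0\), and put \(h=\lambda\D(\theta)/[c(c+\frac12)]\). Choose
\(\ell\) so that, at \(\theta\), the gradient and the three mixed second derivatives
of \(\J_\ell\) vanish and \(\partial_c^2\J_\ell=\partial_\alpha^2\J_\ell=h\).
Equation~\eqref{eq:LJ} forces \(\partial_\gamma^2\J_\ell=h\). The Hessian is
\(hI_3\), which is positive definite. \qed

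\subsection{Proof of Corollary~\ref{cor:local}}

At \(\gamma=0\),
\[
\D=\frac{\alpha(1+\nu)}2+w\,(wG')'.
\]
By \eqref{eq:G}, \(wG'=\frac w{1+w}\bigl(\alpha_0+\frac{1+\nu}2\bigr)\). This is
increasing in \(w\), because \(\nu_{\can}\) is increasing in \(w\). Hence \(\D>0\). For
fixed \(\alpha\), varying \(c\) makes \(w\) run through \((0,\infty)\), so every ratio in
\((0,M_0)\) occurs.

Finally, if \(1/\nu_{\can}\ge\epsilon M_0\), then Theorem~\ref{thm:upper} and
\eqref{eq:M0} give
\[
\Exc_\ell(\theta)\ge\frac{[\epsilon(2\alpha_0+1-\nu_0)-1]_+^2}{256\,\alpha_0}-1
=\left(\frac{\epsilon^2}{64}-o(1)\right)\alpha_0,
\]
as claimed. \qed

\end{document}
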